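# The price of peeking in false discovery rate control

Claude

*Autonomous unpublished manuscript*

## Abstract

The e-BH procedure controls the false discovery rate (FDR) under optional stopping, but it is conservative, and conditional calibration is unavailable when the stopping rules are unknown. We determine how much power can be recovered in a Gaussian model. In it, $m$ experiments with independent Brownian noise and bounded drifts run on a bounded horizon, are stopped by arbitrary unknown rules, and report their paths. We give a randomized procedure with finite-sample FDR control. We compare it with an oracle that knows the true nulls and picks the best of polynomially many smooth rejection regions.

Suppose the nonzero drifts take $d\ge2$ known values. Up to logarithmic factors, at most $\sqrt m$ true discoveries are lost if the experiments can stop only at a fixed number of equally spaced times. Under continuous monitoring the minimax loss is $m^{1-2^{-d}}$, and we find the exponent for every polynomial number of looks. If the nonzero drifts range over $[a_1,a_2]\subset(0,\infty)$, the minimax loss under continuous monitoring is $m/(\log m)^{\gamma+o(1)}$ for an explicit $\gamma$. The lower bounds hold for every procedure that is valid under all stopping rules, provided the oracle has a fixed nonzero region that vanishes at the horizon.

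## 1 Introduction

Consider an analyst who receives the results of $m$ experiments and must report discoveries with FDR at most $\alpha$ (Benjamini and Hochberg, 1995). Each experiment was monitored while it ran, and was stopped by a rule that the analyst does not know. E-values are the standard tool for this task. A stopped likelihood ratio has null expectation at most one whatever the rule, so the e-BH procedure of Wang and Ramdas (2022) applies.

This guarantee rests on Markov's inequality, and it costs power. Lee and Ren (2024) recover much of that power by conditional calibration (Fithian and Lei, 2022), which simulates the e-values from their null law given a sufficient statistic. They leave open the case of optional sampling. When the stopping rules are unknown, there is no null law to simulate from.

It is not clear in advance what is possible. A rule that stops when the e-value crosses a threshold can make Markov's inequality nearly tight, so the loss might be unavoidable. On the other hand, a large collection of experiments might reveal enough about how it was stopped to permit calibration. We answer this question for Gaussian experiments.

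### 1.1 A preview of the results

We measure a procedure by its *shortfall*, the expected number of true discoveries by which it falls behind an oracle. The oracle knows which hypotheses are null. It chooses the best region with false discovery proportion at most $\alpha$ from a library of smooth regions, such as softened e-value thresholds. In the model of Section 2, and under Assumption 1 on the library, we prove three results.

1. **Calibration is possible under continuous monitoring.** One procedure controls the FDR in finite samples for all effects in a known bounded interval and all stopping rules. Its shortfall is $o(m)$ whenever the nonzero effects are bounded away from zero (Corollary 1).

2. **Each additional effect size halves the exponent of the rate.** With $d\ge2$ known nonzero effect sizes and continuous monitoring, the minimax shortfall is $m^{1-2^{-d}}$ up to logarithms. This is $m^{3/4}$ for two effect sizes and $m^{7/8}$ for three, whereas a fixed number of looks costs at most $m^{1/2}$ up to logarithms. We find the exponent for $m^\nu$ looks, for every $\nu>0$. About $\sqrt m$ looks are already as costly as continuous monitoring (Theorem 3).

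3. **For an interval of effect sizes, no polynomial rate is possible.** If the nonzero effects lie in $[a_1,a_2]$ with $0<a_1<a_2$, the minimax shortfall under continuous monitoring is (Theorem 4)
$$
\frac{m}{(\log m)^{\gamma+o(1)}},\qquad \gamma=\log_2\frac{\sqrt{a_2}+\sqrt{a_1}}{\sqrt{a_2}-\sqrt{a_1}}. \tag{1}
$$

One relation explains both the upper and the lower bounds. To stay within distance $\eta$ of a path with volatility $G$, a curve must move at speed about $G^2/\eta$. Our estimator pays this squaring once for each moment of the effects that it learns. Conversely, stopping rules can hide a discrepancy of size $\varepsilon$ in one moment while leaving only about $\varepsilon^2$ in the moment below it.

**Organization of the paper.** Section 2 sets up the problem. Section 3 presents the procedure and Section 4 the general lower bound. Sections 5 and 6 derive the rates in two models, and Section 7 concludes. Proofs are in Appendix A, and further related work is in Appendix B.

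## 2 Background

### 2.1 Stopped e-values

Experiment $j\in[m]$ generates the path
$$
S_j(t)=\theta_jt+B_j(t),\qquad 0\le t\le1,
$$
where $(B_1,\dots,B_m)$ is a standard $m$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. The effects $\theta_j$ are fixed. They lie in a known set $\Theta\subseteq[-b,b]$ containing $0$, where $b\ge1$. We test $H_j:\theta_j=0$ and write $\mathcal H_0$ for the set of true nulls.

Experiment $j$ ends at an $(\mathcal F_t)$-stopping time $\tau_j$, which may use external randomness and the past of all the experiments. Under *continuous monitoring*, $\tau_j\in[0,1]$. With *$n$ looks*, $\tau_j\in\{0,1/n,\dots,1\}$. In both cases the analyst sees $\tau_j$ and the path of $S_j$ up to $\tau_j$.

A *scenario* is a choice of effects, filtration and stopping times. A possibly randomized rejection set $\mathcal R$ is *valid* if, in every scenario,
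$$
\mathrm{FDR}=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1}\right]\le\alpha .
$$

For any $a>0$, e-BH applied to $e_j=\exp\{aS_j(\tau_j)-a^2\tau_j/2\}$ is valid (Xu et al., 2021; Wang et al., 2025). Its proof bounds $x\,\mathbb P(e_j\ge x)$ by $1$ for each null. If the experiment simply ran to time $1$, this quantity is at most $1/2$ for every $x\ge1$, and it is often far smaller.

### 2.2 Regions and the oracle

**Definition 1 (Region).** Fix $\Lambda\ge1$. A *region* is a $C^{1,2}$ function $\psi:[0,1]\times\mathbb R\to[0,1]$ such that
$$
\psi(0,0)=0,\qquad|\partial_x\psi|\le\Lambda,\qquad|\partial_t\psi+\tfrac12\partial_x^2\psi|\le\Lambda .
$$

To use a region is to reject each $H_j$ independently with probability $\psi_j=\psi(\tau_j,S_j(\tau_j))$. The main example is a softened threshold on the log e-value,
$$
\psi(t,x)=\chi(ax-a^2t/2-u),\qquad u\ge0,
$$
where $\chi$ is a smooth step function that vanishes on $(-\infty,0]$.

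Some regularity is necessary. For the discontinuous region $\mathbf 1\{t>0\}$, experiments stopped at a tiny positive time are rejected, yet they carry almost no information about their effects.

The weighted numbers of discoveries and of false discoveries are
$$
N(\psi)=\sum_{j}\psi_j,\qquad V(\psi)=\sum_{j\in\mathcal H_0}\psi_j .
$$
Given a finite library $\Psi$ of regions, the oracle's number of true discoveries is
$$
T^*=\max\{N(\psi)-V(\psi):\ \psi\in\Psi,\ V(\psi)\le\alpha N(\psi)\},
$$
with $\max\varnothing=0$. The *shortfall* of $\mathcal R$ is $\mathbb E\,(T^*-|\mathcal R\setminus\mathcal H_0|)_+$. The positive part prevents a procedure from gaining credit by occasionally rejecting everything.

**Assumption 1.** As $m\to\infty$, the quantities $\alpha\in(0,1)$, $\Lambda$, $b$ and $\Theta$ are fixed, and $\log|\Psi|=O(\log m)$. The library contains a fixed region $\psi^\circ\not\equiv0$ with $\psi^\circ(1,\cdot)=0$.

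The conditions on $\psi^\circ$ are used only in the lower bounds. They hold for a softened version of the event "stopped before the deadline with a large e-value". We study two minimax risks:
$$
\mathrm{Short}_m=\inf_{\mathcal R\text{ valid}}\ \sup_{\text{scenarios}}\mathbb E\,(T^*-|\mathcal R\setminus\mathcal H_0|)_+,
\qquad
\mathrm{Err}_m=\inf_{\widehat V}\ \sup_{\text{scenarios}}\mathbb E\,|\widehat V-V(\psi^\circ)| .
$$

**Previous work on unknown stopping rules.** The closest work we know is Adusumilli et al. (2026), who develop empirical Bayes methods for many adaptive experiments with unknown policies. Their approach rests on the likelihood principle and a common prior for the effects. Here the effects are fixed and each experiment has its own rule, so the rules may be aligned with the effects in any way. This is the setting in which e-BH is valid, and that alignment drives our lower bounds.

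## 3 Calibration without the stopping rules

Our plan is to estimate $V(\psi)$ for every $\psi\in\Psi$ and then imitate the oracle. We replace $\mathbf 1\{\theta_j=0\}$ by a polynomial in $\theta_j$, which reduces the task to estimating moments.

### 3.1 Estimating moments of the effects

Let $g(t)$ be a nonanticipating functional of one path, continuous or piecewise constant in $t$, with $|g|\le\Lambda$. Suppose we want to estimate $\theta^l\int_0^\tau g\,dt$. For $l=1$ we can replace $\theta\,dt$ by $dS$. The error is a martingale, which no stopping rule can bias. To repeat this step we need the result to be a time integral again, so we follow it by a piecewise linear curve.

Given $L\ge1$ and $Q\ge2b$, set
$$
\eta=\frac{8L\Lambda}{Q},\qquad G_l=\Lambda Q^{2^l-1},\qquad\delta_l=8LQ^{-2^{l+1}}. \tag{2}
$$
Starting from $g_0=g$, define
$$
A_l(t)=\int_0^tg_l\,ds,\qquad M_l(t)=\int_0^tg_l\,dS .
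$$
Let $g_{l+1}=0$ on $[0,\delta_l]$. For $i\ge1$ and $t\in(i\delta_l,(i+1)\delta_l]$, let
$$
g_{l+1}(t)=\frac{M_l(i\delta_l)-M_l((i-1)\delta_l)}{\delta_l},\quad\text{clipped to }[-G_{l+1},G_{l+1}].
$$
The stochastic integrals have pathwise versions (Karandikar, 1995), so $A_l(\tau)$ is a function of the observed data. We write $A_{l,j}$ for the process built from $S_j$.

**Lemma 1.** *Let $l\ge1$ and $2b\le Q\le m^{2^{-l}}$, and let $w_1,\dots,w_m\in[-1,1]$ be constants. In every scenario, with probability at least $1-4lm^2e^{-L}$,*
$$
\Big|\sum_jw_j\big\{A_{l,j}(\tau_j)-\theta_j^lA_{0,j}(\tau_j)\big\}\Big|\le3lb^{l-1}\eta m .
$$

The proof is in Appendix A.1.

### 3.2 The procedure

Choose $k\ge1$ and polynomials $P=\sum_{l\le k}c_l\theta^l$ and $\tilde P=\sum_{l\le k}\tilde c_l\theta^l$ such that
$$
P(0)=1,\qquad P(\theta)\ge0\ \text{ and }\ \tilde P(\theta)=\theta P(\theta)\quad\text{for all }\theta\in\Theta. \tag{3}
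$$
For a region $\psi$, put $g=(\partial_t\psi+\frac12\partial_x^2\psi)(t,S(t))$ and $\tilde g=\partial_x\psi(t,S(t))$. Build $A_l$ from $g$ and $\tilde A_l$ from $\tilde g$, using
$$
Q=m^{2^{-k}},\qquad L=\log(9k^2m^3|\Psi|/\alpha).
$$
Our estimate and its error allowance are
$$
\widehat V(\psi)=\sum_{j}\sum_{l\le k}\big\{c_lA_{l,j}(\tau_j)+\tilde c_l\tilde A_{l,j}(\tau_j)\big\},
\qquad
\Delta=24\,C_P\Lambda L\,m^{1-2^{-k}}, \tag{4}
$$
where $C_P=\sum_l(l+1)b^l(|c_l|+|\tilde c_l|)$.

**Algorithm 1.** *Input:* estimates $\widehat V(\psi)$ for $\psi\in\Psi$, an allowance $\Delta\ge1$, and a tolerance $\omega\ge0$.

1. Set $\overline V(\psi)=\max\{\widehat V(\psi)+\Delta,\,1\}$.
2. Among the regions with $\overline V\le\alpha N+2\Delta+\omega$, let $\hat\psi$ maximize $N-\overline V$. If there is no such region, reject nothing.
3. With probability $q=\min\{1,\ \alpha(N(\hat\psi)-2)_+/\overline V(\hat\psi)\}$, use $\hat\psi$. Otherwise reject nothing.

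**Theorem 1.** *Assume (3) and $m\ge(2b)^{2^k}$. Algorithm 1 with the inputs (4) is valid under continuous monitoring. In every scenario with $\sum_{j\notin\mathcal H_0}P(\theta_j)\le\omega$, its shortfall is at most*
$$
(4\Delta+2\omega)/\alpha+\sqrt m+3 .
$$

The proof, in Appendix A.2, shows that with high probability $\widehat V(\psi)$ is within $\Delta$ of $\sum_jP(\theta_j)\psi_j$, which is at least $V(\psi)$. Letting the degree grow slowly removes the need to know the effect sizes.

**Corollary 1.** *Let $\Theta=[-b,b]$ and let Assumption 1 hold. There is a procedure that is valid under continuous monitoring for every $m$ and has the following property. For each fixed $a>0$, its shortfall is $o(m)$ uniformly over scenarios in which every nonzero effect satisfies $|\theta_j|\ge a$.*

**Remark 1.** Theorem 1 uses independence of the noise only to bound a quadratic variation. Suppose the Brownian motions have an unknown correlation matrix whose largest eigenvalue is at most a known $\kappa$. The same proof applies with $Q=(m/\kappa)^{2^{-k}}$ and $\Delta=24C_P\Lambda Lm/Q$, provided $Q\ge2b$.

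## 4 Hiding nulls by stopping

We now show that the repeated squaring in (2) cannot be avoided. Take two populations of experiments with different numbers of nulls, whose effects agree in their first $d-1$ moments. As a path evolves, the discrepancy in the $d$th moment leaks into the lower moments, and it becomes visible when it reaches the mean. The stopping rules intercept this leak. Whenever an intermediate moment drifts too far, they stop a few experiments, chosen to restore the agreement. Both populations stop equally many, so the intervention reveals nothing.

To let $d$ grow with $m$, we need a well-conditioned basis for the moments.

**Definition 2 (Frame).** Let $d\ge2$ and $D\ge1$, and let $u_1,\dots,u_d$ be distinct nonzero numbers. A *$D$-frame* for them is a list of polynomials $p_0=1,\ p_1=\theta,\ p_2,\dots,p_d$, with $\deg p_l=l$ and $p_d(u_i)=0$ for all $i$, such that for each $0\le l<d$:

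- **(F1)** $\theta p_l=\sum_{k\le l+1}J_{lk}p_k$, with $\sum_k|J_{lk}|\le D$.
- **(F2)** Some $v^{(l)}\in\mathbb R^d$ with $\|v^{(l)}\|_\infty\le D/d$ satisfies $\sum_iv^{(l)}_ip_k(u_i)=\mathbf 1\{k=l\}$ for all $k<d$.
- **(F3)** $|p_l(0)|\le D|p_d(0)|$.

**Theorem 2.** *Let Assumption 1 hold, fix $\nu>0$ and $D\ge1$, and let $n=\lceil m^\nu\rceil$. Suppose $u_1,\dots,u_d\in\Theta$ have a $D$-frame, where $d\ge2$ and the $u_i$ may depend on $m$. Define*
$$
x_1=(m\log m)^{-1/2},\qquad x_{l+1}=\min\Big\{\sqrt{x_l},\ \frac{x_l\sqrt n}{(\log m)^2}\Big\},\qquad\rho_m=\frac{x_d}{d\,|p_d(0)|}. \tag{5}
$$
*If $\rho_m\ge m^{-1/2}\log m$, then there is $c>0$ such that, for all large $m$,*
$$
\mathrm{Short}_m\ge c\,m\rho_m\qquad\text{and}\qquad\mathrm{Err}_m\ge c\,m\rho_m .
$$
*This holds with $n$ looks, and hence also under continuous monitoring.*

The proof is in Appendix A.3. It uses only scenarios in which each experiment is stopped on the basis of its own path and a private coin.

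## 5 Example: finitely many effect sizes

When $\Theta$ is finite, the null indicator is exactly a polynomial on $\Theta$. There is then no approximation error, and the rate isolates the cost of peeking.

**Theorem 3.** *Let $\Theta=\{0,u_1,\dots,u_d\}$ have $d\ge2$ nonzero elements, and let Assumption 1 hold. Let $\mathfrak R_m$ denote either $\mathrm{Short}_m$ or $\mathrm{Err}_m$. The following hold for all large $m$, with positive constants $c$ and $C$.*

*(a) Under continuous monitoring,*
$$
c\,m\,(m\log m)^{-2^{-d}}\le\mathfrak R_m\le C\,m^{1-2^{-d}}\log m .
$$

*(b) With any number $n$ of looks,*
$$
\mathfrak R_m\le(\log m)^C\,m\min_{0\le i<d}(n^i/m)^{2^{i-d}} .
$$

*(c) If $n=\lceil m^\nu\rceil$ for a fixed $\nu>0$, the bound in (b) is sharp up to a power of $\log m$. That is, $\mathfrak R_m=m^{1-\beta}(\log m)^{O(1)}$, where*
$$
\beta=\max_{0\le i<d}\frac{1-i\nu}{2^{d-i}} .
$$

The exponent $\beta$ decreases piecewise linearly from $1/2$ as $\nu$ grows from $0$. It equals $2^{-d}$ for all $\nu\ge1/2$. For $d=2$, the rate is $\min\{\sqrt{mn},\,m^{3/4}\}$. The proof is in Appendix A.4.

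## 6 Example: an interval of effect sizes

Under continuous monitoring, only about $\log_2\log m$ moments can be learned. For an interval of effects, the rate is the error with which a polynomial of that degree separates the interval from zero.

**Theorem 4.** *Let $\Theta=\{0\}\cup[a_1,a_2]$ with $0<a_1<a_2\le b$, let $\gamma$ be as in (1), and let Assumption 1 hold. Under continuous monitoring, for all large $m$, both $\mathrm{Short}_m$ and $\mathrm{Err}_m$ lie between*
$$
\frac{c\,m}{(\log m)^\gamma\log\log m}\qquad\text{and}\qquad C\,m\Big(\frac{\log\log m}{\log m}\Big)^{\gamma}.
$$
*The upper bound on the shortfall is attained by a procedure that remains valid for all effects in $[-b,b]$.*

For example, if the largest effect is nine times the smallest, then $\gamma=1$ and the rate is $m/\log m$ up to $\log\log m$ factors. The proof is in Appendix A.5.

## 7 Discussion

In the Gaussian model, stopped e-values can be calibrated without knowing how they were stopped. The attainable accuracy depends sharply on how often stopping was allowed. For a single experiment, the price of arbitrary stopping is typically an iterated logarithm (Kirichenko and Grünwald, 2020). For counting false discoveries across many experiments, it changes the exponent of the rate. Limiting the number of interim looks therefore has statistical value even when every test is anytime-valid.

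Our results concern worst-case rates. Algorithm 1 is randomized, requires the paths and has large constants, and we have not evaluated it numerically. Natural next steps are to close the logarithmic gaps, to adapt to benign stopping rules, and to treat binary outcomes.

## A Technical proofs

We use the following standard bound repeatedly. If $X$ is a continuous martingale with $X_0=0$ and quadratic variation at most $v$, then
$$
\mathbb P\big(\sup_t|X_t|>\sqrt{2Lv}\big)\le2e^{-L}. \tag{6}
$$

### A.1 Proof of Lemma 1

Fix an experiment and an index $i<l$. From (2),
$$
bG_i\delta_i=b\eta Q^{-2^i}\le\eta/2,\qquad G_i\sqrt{2L\delta_i}=\eta/2,\qquad G_{i+1}=\eta/\delta_i .
$$
Consider one interval of the mesh $\delta_i$. The first relation bounds the drift of $M_i$ on it, and the second, with (6), bounds the martingale part. So, except with probability $2e^{-L}$, the process $M_i$ stays within $\eta$ of its value at the left endpoint.

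There are at most $1+1/\delta_i\le1+m/8\le m$ such intervals. Hence, except with probability $2lm^2e^{-L}$, this holds for all intervals, all $i<l$ and all experiments.

On this event no clipping occurs. For $s\ge1$, the process $A_{i+1}$ then moves linearly from $M_i((s-1)\delta_i)$ to $M_i(s\delta_i)$ during $[s\delta_i,(s+1)\delta_i]$. It is zero on $[0,\delta_i]$. Therefore $\sup_t|A_{i+1}-M_i|\le2\eta$.

Since $M_i=\theta A_i+\int g_i\,dB$, telescoping gives
$$
A_l-\theta^lA_0=\sum_{i<l}\theta^{l-1-i}(A_{i+1}-M_i)+\int\sum_{i<l}\theta^{l-1-i}g_i\,dB .
$$
Evaluate this at $\tau_j$, multiply by $w_j$ and sum over $j$. The first terms contribute at most $2lb^{l-1}\eta m$.

The second terms sum to the terminal value of a martingale with quadratic variation at most $m(lb^{l-1}G_{l-1})^2$. Because $Q^{2^{l-1}}\le\sqrt m$, we have $G_{l-1}\le\eta\sqrt m/(8L)$. By (6), this martingale is at most $lb^{l-1}\eta m$ in absolute value, except with probability $2e^{-L}$. Adding the bounds and the failure probabilities proves the lemma. ∎

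### A.2 Proofs of Theorem 1 and Corollary 1

We first analyze the selection step for arbitrary estimates.

**Lemma A.1.** *Suppose that, on an event of probability at least $1-\alpha/m$, we have $\widehat V\ge V-\Delta$ for all $\psi\in\Psi$. Then Algorithm 1 has FDR at most $\alpha$. If also $\widehat V\le V+\Delta+\omega$ for all $\psi$ on that event, its shortfall is at most $(4\Delta+2\omega)/\alpha+\sqrt m+3$.*

*Proof.* Condition on everything except the algorithm's coins, and work on the stated event, where $V\le\overline V$. Below, $N$ and $V$ refer to $\hat\psi$.

For a sum $X$ of independent Bernoulli variables,
$$
\mathbb E\frac1{1+X}=\int_0^1\mathbb E s^X\,ds\le\int_0^1e^{-(1-s)\mathbb EX}ds\le\frac1{\mathbb EX}.
$$
If $N\le2$, nothing is rejected. Otherwise, apply this bound for each null $j$ to the number of rejections other than $j$. The conditional FDR is at most
$$
\frac{qV}{N-1}\le\alpha\,\frac{N-2}{N-1}\le\alpha\Big(1-\frac1m\Big).
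$$
The complementary event adds at most $\alpha/m$.

For the second claim, put $W=2\Delta+\omega$, so that $\overline V\le V+W$ for every region. We may assume $T^*>0$. The oracle's region is then eligible in step 2, which gives $N-V\ge T^*-W$.

Eligibility of $\hat\psi$ gives $1-q\le(W+2\alpha)/(\alpha N+W)$, so $(1-q)N\le W/\alpha+2$. When $\hat\psi$ is used, the number of true discoveries has mean $N-V$ and standard deviation at most $\sqrt m$. The conditional shortfall is therefore at most $W+W/\alpha+2+\sqrt m$. The complementary event adds at most $\alpha$. ∎

*Proof of Theorem 1.* By Itô's formula and $\psi(0,0)=0$,
$$
\psi_j=A_{0,j}(\tau_j)+\theta_j\tilde A_{0,j}(\tau_j)+\int_0^{\tau_j}\tilde g\,dB_j .
$$
Multiply by $P(\theta_j)$, use $\theta_jP(\theta_j)=\tilde P(\theta_j)$, and sum over $j$.

By (6) and $Q\le\sqrt m$, except with probability $2e^{-L}$, the stochastic integrals contribute at most
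$$
\Lambda\sqrt{2Lm}\sum_l|c_l|b^l\le\eta m\sum_l|c_l|b^l .
$$
Apply Lemma 1 to $A_l$ and to $\tilde A_l$ for each $1\le l\le k$. Except with probability $9k^2m^2e^{-L}$ in total, we obtain
$$
\Big|\widehat V(\psi)-\sum_jP(\theta_j)\psi_j\Big|\le3C_P\eta m=\Delta. \tag{7}
$$
By the choice of $L$, (7) holds for all $\psi\in\Psi$ with probability at least $1-\alpha/m$. Finally, (3) gives
$$
V(\psi)\le\sum_jP(\theta_j)\psi_j\le V(\psi)+\sum_{j\notin\mathcal H_0}P(\theta_j),
$$
and Lemma A.1 applies. ∎

When $\sum_{j\notin\mathcal H_0}P(\theta_j)\le\omega$, the same bounds show that $\widehat V(\psi)$, clipped to $[0,m]$, estimates $V(\psi)$ with expected error at most $\Delta+\omega+1$.

*Proof of Corollary 1.* Let $h=\lfloor\frac14\log_2\log m\rfloor$, and take
$$
k=2h+1,\qquad P=(1-\theta^2/b^2)^h,\qquad\tilde P=\theta P,\qquad\omega=m/h .
$$
Then $Q\ge\exp(\frac12\sqrt{\log m})$, while $C_P$ and $L$ are bounded by powers of $\log m$. Hence $\Delta=o(m)$ and $\omega=o(m)$. For the finitely many $m$ with $h<1$ or $Q<2b$, reject nothing.

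If every nonzero effect has $|\theta_j|\ge a$, then $\sum_{j\notin\mathcal H_0}P(\theta_j)\le me^{-ha^2/b^2}$. This is at most $\omega$ for large $m$, so Theorem 1 applies. ∎

### A.3 Proof of Theorem 2

Throughout, $m$ is large, $u_0=0$ and $\psi=\psi^\circ$. We write $\mathbb E_W$ for expectation when the path $S$ is a standard Brownian motion, and we put $\xi_s=S(s/n)-S((s-1)/n)$. No constant depends on $m$ or $d$.

**Step 1: Populations.** A *population* consists of probabilities $\pi_0,\dots,\pi_d$ for the effects $u_0,\dots,u_d$, together with one randomized stopping rule for each effect. We specify it through masses $Y_0,\dots,Y_d$, which are functions of the path.

Start from $Y_i=\pi_i$. At look $s$, multiply $Y_i$ by $\exp(u_i\xi_s-u_i^2/2n)$. Then remove an amount between $0$ and $Y_i$, determined by the path so far. Rule $i$ stops at this look, if it is still running, with probability equal to the fraction removed.

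By the Cameron–Martin formula and induction on $s$,
$$
\mathbb P(\theta=u_i,\ \tau=s/n,\ E)=\mathbb E_W\big[\mathbf 1_E\times\text{amount removed from }Y_i\text{ at look }s\big] \tag{8}
$$
for every event $E$ determined by the path up to time $s/n$. Drawing $m$ experiments independently from a population gives a mixture of scenarios.

We will build two populations $\mathsf P$ and $\mathsf P'$, with masses $Y_i$ and $Y_i'$. Their discrepancy and its moments are
$$
y_i=Y_i'-Y_i,\qquad\mu_l=\sum_{i=0}^dp_l(u_i)\,y_i\quad(0\le l\le d).
$$

**Step 2: Constants.** Since $\psi$ is continuous and not identically zero, there are $t^\circ\in(0,1)$, $K>0$ and $c_0\in(0,1)$ such that, with $s^\circ=\lfloor nt^\circ\rfloor$ and $n$ large,
$$
\mathbb E_W\Big[\psi\big(s^\circ/n,S(s^\circ/n)\big);\ \max_{t\le t^\circ}|S(t)|<K\Big]\ge4c_0. \tag{9}
$$
Let $C_0=\exp\{b(K+1)+b^2/2\}$. The likelihood ratios $\ell_i(t)=\exp\{u_iS(t)-u_i^2t/2\}$ lie in $[1/C_0,C_0]$ whenever $|S(t)|\le K+1$. Put
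$$
\pi=\frac{1-\alpha}{8C_0},\qquad b_0=\frac{\pi}{4C_0D}.
$$
Let $\Gamma\ge1$ be a sufficiently large constant, and set
$$
\varepsilon_l=\frac{x_l}{\Gamma d}\quad(1\le l\le d),\qquad\varepsilon_0=\Gamma\varepsilon_1,\qquad y_*=\frac{\varepsilon_d}{|p_d(0)|}=\frac{\rho_m}{\Gamma}.
$$
The $x_l$ are nondecreasing and at most $1$, and $x_2/x_1\to\infty$. Hence $\varepsilon_0\le\varepsilon_2$. The hypothesis on $\rho_m$ gives $\varepsilon_0=o(y_*)$, and (F3) with $l=0$ gives $y_*\le D/\Gamma$.

Finally, let
$$
\alpha'=\alpha+c_0y_*/4,\qquad\lambda=\alpha'/(1-\alpha').
$$
For large $\Gamma$ we have $\alpha\le\lambda\le2/(1-\alpha)$.

Call an increment *irregular* if $|\xi_s|>n^{-1/2}\log m$. Under any drift in $[-b,b]$, a path has an irregular increment with probability at most $2ne^{-(\log m-b)^2/2}\le m^{-3}$.

**Step 3: Construction.** Population $\mathsf P$ starts from $Y_0=1-\pi$ and $Y_i=\pi/d$ for $i\ge1$. Population $\mathsf P'$ starts from the discrepancy
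$$
y_0=y_*,\qquad y_i=-y_*\sum_{l<d}p_l(0)\,v_i^{(l)}\quad(i\ge1).
$$
By (F2), initially $\mu_l=0$ for $l<d$, and $|\mu_d|=\varepsilon_d$. In particular, the $Y_i'$ sum to one. By (F2) and (F3), $|y_i|\le D^2\varepsilon_d\le\pi/(4d)$ for $i\ge1$ when $\Gamma$ is large.

At look $s$, after the multiplication, let
$$
I_s=\{1\le l<d:\ |\mu_l|>\varepsilon_l\},\qquad\mathrm{cost}_s=\sum_{l\in I_s}|\mu_l| .
$$
The *terminal look* $\sigma$ is the first $s$ at which one of the following holds:

- $s=s^\circ$, or $|S(s/n)|\ge K$;
- $|\mu_0|>\varepsilon_0$;
- $\mathrm{cost}_1+\dots+\mathrm{cost}_s>b_0$;
- $\xi_s$ is irregular.

*At a look $s<\sigma$,* let $v=\sum_{l\in I_s}\mu_lv^{(l)}$. By (F2) with $k=0$, we have $\sum_iv_i^+=\sum_iv_i^-$. For $i\ge1$, remove $v_i^+$ from $Y_i'$ and $v_i^-$ from $Y_i$. Also remove $\lambda\sum_iv_i^+$ from both $Y_0$ and $Y_0'$. This resets $\mu_l$ to zero for $l\in I_s$, and leaves $y_0$ and the other moments unchanged. After each such look, $|\mu_l|\le\varepsilon_l$ for all $l$.

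*At look $\sigma$,* if $\xi_\sigma$ is irregular, remove everything from both populations. Otherwise, let $Z'=\sum_{i\ge1}Y_i'$ and remove all nonnull mass from both. Also remove $\lambda Z'$ from $Y_0'$ and $\lambda Z'-y_*$ from $Y_0$. The remaining null masses are then equal, and they are removed at time $1$.

We check that these removals are feasible. The ratios $Y_i/\ell_i$ and $Y_i'/\ell_i$ change only through removals. For $i\ge1$, the removals before $\sigma$ reduce them by at most $C_0b_0D/d=\pi/(4d)$, so they stay at least $\pi/(2d)$. At a regular terminal look, each population therefore has nonnull mass at least $\pi/(2C_0)$. This gives $\lambda Z'\ge y_*$ for large $\Gamma$.

Apart from an irregular terminal look, the total nonnull mass removed from $\mathsf P'$ is at most $2\pi C_0$. The null mass removed with it is at most $2\lambda\pi C_0\le1/2$, which both populations can supply.

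**Step 4: Early termination is unlikely.** Extend $J$ to a square matrix indexed by $0,\dots,d$, with last row zero. Since $\theta p_d(\theta)$ vanishes at $u_0,\dots,u_d$, the vector $p=(p_0,\dots,p_d)^\top$ satisfies $Jp(u_i)=u_ip(u_i)$ for every $i$.

Let $w_l=\mu_l/\varepsilon_l$ and $\bar J_{lk}=J_{lk}\varepsilon_k/\varepsilon_l$. The multiplication at look $s$ acts as
$$
w\mapsto e^Xw,\qquad X=\bar J\,(\xi_sI-\bar J/2n).
$$
For $l<d$, row $l$ of $\bar J$ has $\ell_1$ norm at most $r_l=D\varepsilon_{l+1}/\varepsilon_l$. For $l=0$ this uses $\theta p_0=p_1$, and for $l\ge1$ it uses $\varepsilon_0\le\varepsilon_2$. By (5), every $r_l$ is at most $r=D\sqrt n/(\log m)^2$, and $r\le\sqrt n$.

Put $\zeta=|\xi_s|+n^{-1/2}$. Row $l$ of $X$ has $\ell_1$ norm at most $r_l\zeta$, and $\|w\|_\infty\le1$ before the multiplication. Writing $e^X-I=X\sum_{k\ge0}X^k/(k+1)!$, we get
$$
|(e^Xw-w)_l|\le r_l\,\zeta e^{r\zeta}. \tag{10}
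$$
Under $\mathbb E_W$ each multiplier has mean one. So the change in $\mu_l$ due to the multiplication has conditional mean zero. By (10), its conditional variance is at most $C_1D^2\varepsilon_{l+1}^2/n$ for an absolute constant $C_1$.

Let $1\le l<d$. Each multiplication increases $\mu_l^2$ in expectation by this variance, and each reset sets $\mu_l^2$ to zero. Summing over at most $n$ looks,
$$
\mathbb E_W\sum_{s\le\sigma}\mu_l^2\,\mathbf 1\{l\in I_s\}\le C_1D^2\varepsilon_{l+1}^2 ,
$$
where $\mu_l$ is evaluated after the multiplication at look $s$ and before any removal.

When $l\in I_s$, we have $|\mu_l|\le\mu_l^2/\varepsilon_l$. Also $\varepsilon_{l+1}^2/\varepsilon_l\le1/(\Gamma d)$ by (5). Therefore
$$
\mathbb E_W\sum_{s\le\sigma}\mathrm{cost}_s\le C_1D^2/\Gamma .
$$
The moment $\mu_0$ is never reset. Its value at look $\sigma$, before the removals, satisfies $\mathbb E_W\mu_0^2\le C_1D^2\varepsilon_0^2/\Gamma^2$.

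Take $\Gamma$ large. By Markov's inequality and Step 2, each of the last three causes of termination has Wiener probability at most $c_0$. Combining this with (9),
$$
\mathbb E_W\big[\psi(\sigma/n,S(\sigma/n));\ \xi_\sigma\text{ regular}\big]\ge c_0. \tag{11}
$$
If $\xi_\sigma$ is regular, then $r\zeta=o(1)$ in (10), so $|\mu_0|\le2\varepsilon_0$ at look $\sigma$.

**Step 5: Properties of the two populations.** Let $\mathcal N$ be the set of stopped paths that contain an irregular increment. It has probability at most $m^{-3}$ under both populations. We read off three facts from (8), writing $\psi$ for $\psi(\tau,S(\tau))$.

*(i) Outside $\mathcal N$, the likelihood ratio of the data under $\mathsf P'$ and $\mathsf P$ lies in $[1-h,1+h]$, where $h=O((m\log m)^{-1/2})$.* The total masses removed agree except at $\sigma$. There they differ by $|\mu_0|\le2\varepsilon_0$, and each is at least $\pi/(2C_0)$.

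*(ii) Under $\mathsf P'$ and outside $\mathcal N$, the conditional probability that $\theta=0$ given the data is at least $\alpha'$.* It equals $\alpha'$ for stops before time $1$, and it equals $1$ for stops at time $1$.

*(iii) The following three bounds hold:*
$$
\mathbb E_{\mathsf P}[\psi;\theta\ne0]\ge\frac{c_0\pi}{2C_0},\qquad
\mathbb E_{\mathsf P'}[\psi;\theta=0]-\mathbb E_{\mathsf P}[\psi;\theta=0]\ge\frac{c_0y_*}2,
$$
$$
\mathbb E_{\mathsf P}\big[\psi\,(\mathbf 1\{\theta=0\}-\alpha)\big]\le-\frac{c_0y_*}2 .
$$
The first two follow from (11) and the removals at $\sigma$.

For the third, consider the null mass minus $\alpha'$ times the total mass removed from $\mathsf P$. This is $0$ at looks before $\sigma$, and it is $-y_*+\alpha'\mu_0$ at a regular terminal look. Stops at time $1$ do not contribute, because $\psi(1,\cdot)=0$. Hence
$$
\mathbb E_{\mathsf P}\big[\psi\,(\mathbf 1\{\theta=0\}-\alpha')\big]\le-c_0y_*+2\varepsilon_0+m^{-3}\le-\tfrac34c_0y_* .
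$$
Replacing $\alpha'$ by $\alpha$ adds at most $c_0y_*/4$.

**Step 6: Conclusion.** Write $\mathsf P_m$ and $\mathsf P_m'$ for the laws of $m$ independent experiments together with the analyst's coins. We claim that there is $c>0$ such that, for every observable event $E$,
$$
\mathsf P_m'(E)\ge1/m\quad\Longrightarrow\quad\mathsf P_m(E)\ge c\,\mathsf P_m'(E). \tag{12}
$$

Let $f$ be the likelihood ratio in (i), set to zero on $\mathcal N$, and let $t=\log m$. We have $\mathbb E_{\mathsf P}[f-1;\mathcal N^c]\le m^{-3}$, and $(1+x)^t\le1+tx+t^2x^2$ whenever $|tx|\le1$. Thus
$$
\mathbb E_{\mathsf P}f^t\le1+tm^{-3}+t^2h^2 .
$$
The product of $m$ independent copies of $f$ therefore has $L^t$ norm at most $\exp(m^{-2}+mth^2)=O(1)$. Hölder's inequality gives
$$
\mathsf P_m'(E)\le C\,\mathsf P_m(E)^{1-1/t}+m^{-2}.
$$
This implies (12), because $m^{-1/(t-1)}$ is bounded away from zero.

Now let $\mathcal R$ be valid. Its FDR under the mixture $\mathsf P_m'$ is at most $\alpha$. By (ii) and independence across experiments, that FDR is at least $\alpha'\{\mathsf P_m'(\mathcal R\ne\varnothing)-m^{-2}\}$. Hence $\mathsf P_m'(\mathcal R=\varnothing)\ge c_0y_*/5$. By (12), $\mathsf P_m(\mathcal R=\varnothing)$ is at least a constant multiple of $y_*$.

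By (iii) and Hoeffding's inequality, under $\mathsf P_m$ we have
$$
V(\psi)\le\alpha N(\psi)\qquad\text{and}\qquad N(\psi)-V(\psi)\ge\frac{c_0\pi}{4C_0}\,m,
$$
except with probability $2\exp(-c'my_*^2)=o(y_*)$. So, with probability at least a constant multiple of $y_*$, the procedure rejects nothing while $T^*$ is of order $m$. The shortfall under the mixture $\mathsf P_m$ is at least a constant multiple of $my_*$. The same is therefore true in some scenario.

For estimation, the means of $V(\psi)$ under the two laws differ by at least $c_0my_*/2$, by (iii). Its standard deviation under either law is at most $\sqrt m=o(my_*)$. Let $E$ be the event that $\widehat V$ exceeds the midpoint of the two means. Either $\mathsf P_m'(E^c)\ge1/2$, or (12) gives $\mathsf P_m(E)\ge c/2$. In both cases the expected error under one of the mixtures is at least a constant multiple of $my_*$. ∎

### A.4 Proof of Theorem 3

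**Lower bounds.** Take $p_l=\theta^l$ for $l<d$ and $p_d=\prod_i(\theta-u_i)$. This is a $D$-frame for some $D$, since a Vandermonde matrix on distinct points is invertible.

Let $n'=n/(\log m)^4$. The recursion (5) multiplies by $\sqrt{n'}$ while $x_l\le1/n'$, and takes square roots afterwards. Hence, for some $0\le i<d$,
$$
x_d=\Big(\frac{(n')^i}{m\log m}\Big)^{2^{i-d}}\ge m^{-\beta}(\log m)^{-C}.
$$
Since $\beta<1/2$, Theorem 2 applies and gives the lower bound in (c). For $\nu=1$ only square roots occur, which gives the lower bound in (a).

**Upper bound in (a).** Let $P=\prod_i(1-\theta/u_i)=\sum_lc_l\theta^l$. On $\Theta$ this equals $\mathbf 1\{\theta=0\}$, so $\theta P(\theta)=0$ there. Apply Theorem 1 with $\tilde P=0$, $k=d$ and $\omega=0$. The bound on $\mathrm{Err}_m$ follows from the observation after the proof of that theorem.

**Upper bound in (b).** Let $L$ be a large multiple of $\log m$, and write $\lesssim$ for an inequality up to a power of $\log m$. Let $i$ attain the minimum in (b), and put
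$$
h=d-1-i,\qquad X=(m/n^i)^{1/2}.
$$
The claimed bound is $\lesssim mX^{-2^{-h}}$. We have $X\le\sqrt m$, and comparison with the index $0$ gives $X^{2^{-h}}\ge m^{2^{-d}}$. By Lemma A.1, it suffices to estimate every $V(\psi)$ within $\lesssim mX^{-2^{-h}}$, simultaneously with probability at least $1-\alpha/m$.

We use the inequality $\|\sum_sD_s\|_p^2\le(p-1)\sum_s\|D_s\|_p^2$, valid for martingale differences and $p\ge2$ (Rio, 2009). Consider a sum over looks $s$ and experiments $j$ of terms
$$
\mathbf 1\{\tau_j\ge s/n\}\,f_{s,j}\big(B_j(s/n)-B_j((s-1)/n)\big).
$$
Here each function $f_{s,j}$ is $\mathcal F_{(s-1)/n}$-measurable, with conditional mean zero and conditional $L$-th moment at most $\varsigma^L$. In lexicographic order these terms are martingale differences. By Markov's inequality with $p=L$,
$$
|\text{sum}|\le e\,\varsigma\sqrt{Lmn},\quad\text{except with probability }e^{-L}. \tag{13}
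$$

For $t\in((s-1)/n,s/n]$, define
$$
g(t)=n\big\{\mathbb E\,\psi(s/n,\,x+Z/\sqrt n)-\psi((s-1)/n,\,x)\big\},\qquad x=S((s-1)/n),
$$
where the expectation is over a standard normal $Z$. Itô's formula gives $|g|\le\Lambda$. Build $A_l$ from this $g$.

The difference $V(\psi)-\sum_jP(\theta_j)A_{0,j}(\tau_j)$ is a sum of the above form over the null experiments. Since $\psi$ is Lipschitz in $x$, it has $\varsigma\lesssim n^{-1/2}$, so by (13) it is $\lesssim\sqrt m$. It remains to estimate $\sum_j\theta_j^lA_{0,j}(\tau_j)$ for $1\le l\le d$.

If $h=0$, put $Q=X$. If $h\ge1$, comparing the indices $i$ and $i+1$ shows that $X\le n$. We then choose $Q$ so that $\delta_{h-1}=\lfloor8Ln/X\rfloor/n$. In both cases
$$
X\le Q^{2^h}\le2X,\qquad G_h\le2\Lambda X/Q .
$$
Moreover, $g_h$ is constant between looks and is determined at the preceding look.

For large $m$, Lemma 1 applies to all orders up to $h$. For $l\le h$, it shows that $\sum_jA_{l,j}(\tau_j)$ has error $\lesssim m/Q$. For $l=h+r$ with $1\le r\le i+1$, use it with weights $(\theta_j/b)^r$. This reduces the task, with the same error, to estimating $\sum_j\theta_j^rA_{h,j}(\tau_j)$. No reduction is needed when $h=0$.

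The Hermite polynomial $\mathrm{He}_r$ satisfies $\mathbb E\,\mathrm{He}_r(z+Z)=z^r$. We therefore use the estimate
$$
\sum_j\sum_{1\le s\le n\tau_j}g_{h,j}(s/n)\,n^{r/2-1}\,\mathrm{He}_r\big(\sqrt n\,\{S_j(s/n)-S_j((s-1)/n)\}\big).
$$
Its error is a sum as in (13), with $\varsigma\lesssim G_hn^{r/2-1}$. The error is thus
$$
\lesssim G_h\,n^{i/2}\sqrt m=G_h\,m/X\lesssim m/Q .
$$
Since $m/Q\le mX^{-2^{-h}}$, a union bound over $\Psi$ completes the proof. ∎

### A.5 Proof of Theorem 4

Let $T_l$ be the Chebyshev polynomials, and put
$$
t_l(\theta)=T_l\Big(\frac{2\theta-a_1-a_2}{a_2-a_1}\Big),\qquad\varrho=2^\gamma .
$$
Then $|t_l|\le1$ on $[a_1,a_2]$, and $|t_l(0)|=(\varrho^l+\varrho^{-l})/2$.

**Upper bound.** Let $k$ be the largest odd integer with $2^k\le\log m/(C_2\log\log m)$, where $C_2$ is a large constant. Take
$$
P=\frac{1+t_{k-1}}{1+t_{k-1}(0)},\qquad\tilde P=\theta P,\qquad\omega=4m\varrho^{1-k}.
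$$
Since $k-1$ is even, $P\ge0$ on the whole real line, so (3) holds on $[-b,b]$. On $[a_1,a_2]$ we have $P\le\omega/m$. By the choice of $k$,
$$
\omega=O\big(m(\log\log m/\log m)^\gamma\big).
$$

The bound $|T_l(z)|\le(2|z|+1)^l$ for complex $z$, together with Cauchy's estimates, gives $C_P\le C^k$. This is at most a power of $\log m$ that does not depend on $C_2$. Also $Q\ge(\log m)^{C_2}$. For large $C_2$ we therefore have $\Delta=O(m/(\log m)^\gamma)$. Theorem 1 and the observation after its proof give both upper bounds.

**Lower bound.** Let $d=\lceil\log_2\log m\rceil$, and let $u_1,\dots,u_d$ be the zeros of $t_d$. The polynomials $t_0,\dots,t_d$ satisfy (F1)–(F3) with a constant independent of $d$:

- (F1) follows from the recurrence $2xT_l=T_{l+1}+T_{l-1}$.
- (F2) follows from discrete orthogonality at the zeros of $T_d$, with $v_i^{(0)}=1/d$ and $v_i^{(l)}=2t_l(u_i)/d$ for $l\ge1$.
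- (F3) holds because $|t_l(0)|$ increases with $l$.

Now replace $t_1$ by $\theta$. This is a fixed change of basis within the span of $1$ and $\theta$, so it yields a $D$-frame with $D$ independent of $d$.

Apply Theorem 2 with $\nu=1$. We have $x_d=(m\log m)^{-2^{-d}}\ge e^{-2}$ and $|t_d(0)|\le\varrho^d\le\varrho(\log m)^\gamma$. Hence
$$
\rho_m\ge\frac{c}{(\log m)^\gamma\log\log m},
$$
which proves the lower bound. ∎

## B Related literature

**Sequential FDR control.** Jamieson and Jain (2018), Xu et al. (2021) and Lin et al. (2026) study how an analyst should sample in order to make discoveries quickly. In our problem the analyst neither chooses nor knows the sampling rules. The e-closure principle (Xu et al., 2025) improves e-BH without distributional information. Our lower bounds also cover such improvements whenever they are valid under all stopping rules.

**Estimating false discoveries.** Choosing a rejection region from an estimate of its false discoveries follows Storey (2002). Jin (2008) estimates the proportion of nonzero normal means through a smooth approximation of the null indicator. Luo et al. (2024) use conditional resampling to estimate the FDR of a general selection rule. These works do not treat optional stopping. The coin in step 3 of Algorithm 1 is in the spirit of the randomized procedures of Xu and Ramdas (2023).

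**Techniques.** The pairing of polynomial approximation with moment matching comes from Lepski et al. (1999) and Cai and Low (2011); the latter also use Hermite estimates of moments. Wu and Yang (2019) use Chebyshev polynomials to separate zero from an interval. The principle that a semimartingale cannot stay small unless its martingale part is small, with a loss in the exponent, is familiar from Norris's lemma (Norris, 1986). To our knowledge, the iterated estimator of Section 3, the stopping rules of Section 4 and the resulting rates are new.
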